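# On the Number of Identifiable Components in Mixtures of Plackett–Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when a mixture of Plackett–Luce models is generically identifiable. For complete rankings of $m\ge3$ items, almost every mixture of $k$ components is determined by its distribution if and only if $k<(m-1)!$. The previous sufficient condition was $k\le\lfloor (m-2)/2\rfloor!$. For top-$\ell$ lists with $\ell\ge2$, the exact condition is $k<(m-1)!/(m-\ell)!$. The proof treats a ranking as a sequence of Gumbel-perturbed maximizations and makes them deterministic one at a time. The method also shows that mixtures of fewer than $(m-1)!$ Thurstone models are generically identifiable.

## 1. Introduction

Rankings collected from a population rarely reflect a single preference. The standard model for such data is a mixture of Plackett–Luce distributions. Its components have been interpreted as voting blocs (Gormley & Murphy, 2008), as reward functions of different users (Myers et al., 2021), and as competing alignment objectives (Li et al., 2026). These interpretations require that the distribution of the rankings determines the components.

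Zhao et al. (2016) showed that some mixtures of $k$ components on $m\le 2k-1$ items are not determined in this way. Their examples are highly symmetric, so they also studied *generic* identifiability, which allows an exceptional set of measure zero. They proved it for $m\ge6$ and $k\le\lfloor(m-2)/2\rfloor!$. Counting parameters rules it out only for $k>(m-1)!$. To our knowledge the range between these bounds has remained open, apart from $k=2$, $m\ge4$. As Zhao et al. point out, their theorem does not even cover the four blocs and five candidates of Gormley and Murphy.

We close this gap. For top-$\ell$ lists with $2\le\ell\le m-1$, we prove that

$$\text{mixtures of $k$ components are generically identifiable}\iff k<\frac{(m-1)!}{(m-\ell)!}. \tag{1}$$

Complete rankings correspond to $\ell=m-1$. In that case the comparison is as follows.

| Number of items | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
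| Largest $k$ covered by Zhao et al. (2016) | 2 | 2 | 2 | 6 | 24 |
| Largest generically identifiable $k$ | 5 | 23 | 119 | 5039 | 362879 |

We use the max-stability of the Gumbel law, with which Hazan & Jaakkola (2012) showed that partition functions and Gumbel-perturbed maxima can be exchanged one variable at a time. Applied to the first position of a ranking, max-stability leaves a model of the same kind on the remaining items. We send the first position to its deterministic, maximum a-posteriori (MAP) limit and leave the others random. The limit is a copy of the smaller model, and so is its first-order correction. These copies fill the space of rankings with no loss of dimension.

Sections 2 and 3 set up the model and derive this expansion. Section 4 reduces identifiability to conditions on first and second derivatives. Section 5 proves both directions of (1), and Section 6 treats Gaussian perturbations.

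## 2. Background

A top-$\ell$ list is a sequence of $\ell$ distinct items from $\{1,\dots,m\}$, where $1\le\ell\le m-1$. Set

$$N=\frac{m!}{(m-\ell)!},\qquad K=\frac Nm=\frac{(m-1)!}{(m-\ell)!}.$$

We index the coordinates of $\mathbb R^N$ by lists $\sigma$ and write $e_\sigma$ for the unit vectors.

For $w\in\mathbb R^m_{>0}$, give item $j$ the score $\log w_j+\gamma_j$, where the $\gamma_j$ are independent with $\Pr[\gamma_j\le t]=\exp(-e^{-t})$. The Plackett–Luce distribution $P_\ell(w)\in\mathbb R^N$ is the law of the list of the $\ell$ highest scoring items. We write $Z(w)=\sum_jw_j$ for the partition function and $w_{-i}$ for $w$ without item $i$. By convention $P_0=1$.

Rescaling $w$ does not change $P_\ell(w)$, so we let $Z(w)$ serve as the mixing weight. Define

$$Q(w)=Z(w)P_\ell(w),\qquad M(\theta)=\sum_{r=1}^kQ(w^r),$$

where $\theta=(w^1,\dots,w^k)\in\Theta_k=(\mathbb R_{>0}^m)^k$. The map $Q$ is homogeneous of degree one. Mixtures are the vectors $M(\theta)$ of total mass $\sum_rZ(w^r)=1$.

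A parameter $\theta$ is *identifiable* if every $\tilde\theta\in\Theta_k$ with $M(\tilde\theta)=M(\theta)$ is a reordering of its components. This also excludes representations with fewer components, since a component can be split into proportional parts in infinitely many ways. A property holds *generically* if it holds outside a Lebesgue null set. The non-identifiable parameters form a cone, so we may drop the constraint on the total mass.

We use two standard facts about real-analytic maps. First, if a matrix depends analytically on a point of a connected open set, then a lower bound on its rank that holds at one point holds on an open set of full measure. Second, the zero set of an analytic map is a countable union of smooth submanifolds (Bierstone & Milman, 1988).

## 3. Perturbed Maxima

The following classical lemma removes the first position of a list.

**Lemma 1.** *For every item $i$ and every list $\tau$ of $\ell-1$ other items,*

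$$Q(w)(i,\tau)=w_i\,P_{\ell-1}(w_{-i})(\tau). \tag{2}$$

*The map $Q$ is rational and injective, and the vectors $P_\ell(w)$ span $\mathbb R^N$.*

**Proof:** The variables $e^{-\gamma_j}/w_j$ are independent exponentials with rates $w_j$. Their minimum is exponential with rate $Z(w)$, which is the max-stability of the Gumbel law. It is attained at $i$ with probability $w_i/Z(w)$. Given the winner and the minimum, the remaining excesses are independent exponentials with unchanged rates. This proves (2), and rationality follows by iteration.

Summing (2) over $\tau$ recovers $w_i$, so $Q$ is injective. If $\phi$ has distinct entries and $\beta\to\infty$, then $P_\ell(e^{\beta\phi})$ tends to the point mass on the top-$\ell$ list of $\phi$. Hence the span contains every $e_\sigma$. □

For $\ell\ge2$, let $Q'$ denote the map $Q$ for top-$(\ell-1)$ lists of $m-1$ items. Its value of $K$ is

$$K'=\frac{(m-2)!}{(m-\ell)!}=\frac K{m-1}.$$

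Let $I_i^t$ be the linear map that inserts item $i$ at position $t$ of a list of the other items. We describe components in which $i$ almost always wins by the coordinates

$$w_i=Z(v),\qquad w_{-i}=\varepsilon v,\qquad v\in\mathbb R_{>0}^{m-1},\ \varepsilon>0.$$

This change of coordinates is a diffeomorphism of the positive orthant. Write $F_i(v,\varepsilon)=Q(w)$.

**Lemma 2.** *The map $F_i$ extends analytically to a neighborhood of every point $(v,0)$, and*

$$F_i(v,\varepsilon)=I_i^1Q'(v)+\varepsilon\,\nu_i(v)+O(\varepsilon^2),\qquad \nu_i(v)=I_i^2Q'(v). \tag{3}$$

**Proof:** By (2), the coordinate $(i,\tau)$ equals $Q'(v)(\tau)$ for every $\varepsilon$. Applying (2) twice, the coordinate $(j,i,\tau)$ equals

$$\varepsilon v_j\,\frac{Z(v)}{Z(v)+\varepsilon Z(v_{-j})}\,P_{\ell-2}(v_{-j})(\tau)=\varepsilon\,Q'(v)(j,\tau)+O(\varepsilon^2).$$

In general, each choice made while $i$ is available has denominator $Z(v)+O(\varepsilon)$, and the choices after $i$ do not depend on $\varepsilon$. Thus all coordinates are analytic at $\varepsilon=0$. A list without $i$ in its first two positions has a factor $\varepsilon^2$. □

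Let $B_i$ be the coordinate subspace of lists that start with $i$, and $B_{m,i}$ that of lists that start with $(m,i)$. Then $B_m=\bigoplus_{i<m}B_{m,i}$ and $\dim B_{m,i}=K'$. Since $\nu_i(v)(m,i,\tau)=v_mP_{\ell-2}(v_{-m})(\tau)$, Lemma 1 gives the following property.

> **(S)** For $i<m$, the $B_m$-part of $\nu_i(v)$ is a vector $g_i(v)\in B_{m,i}$. The map $g_i$ is analytic and its values span $B_{m,i}$.

We use (S) through an elementary lemma.

**Lemma 3.** *Let $g$ be an analytic map on an open orthant whose values span $\mathbb R^D$. For generic $v^1,\dots,v^D$, the vectors $g(v^r)$ form a basis. If $D\ge2$, then generically the image of $dg(v^1)$ is not contained in the span of $g(v^1),\dots,g(v^{D-1})$.*

**Proof:** The first claim is a rank condition that holds somewhere. For the second, fix independent vectors $g(v^2),\dots,g(v^{D-1})$, and let $(h_1,h_2)$ be the coordinates of $g$ modulo their span. These analytic functions are linearly independent, so $h_1dh_2-h_2dh_1$ is nonzero at some $v^1$. There, the image of $dg(v^1)$ and the $D-1$ vectors together span $\mathbb R^D$. This rank condition therefore holds generically. □

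## 4. Derivatives and Identifiability

We will test rank conditions on the boundary of the parameter space. A *chart* is $Q$ or one of the maps $F_i$. A *configuration* $x=(x^1,\dots,x^k)$ consists of points of the closed orthant, each with a chart $H^r$ that is analytic near it. Its *image* is $\sum_rH^r(x^r)$. Let $J$ be the Jacobian of this sum, and let $T=T(x)$ be the column space of $J$. Parameters are configurations with $H^r=Q$.

We call $x$ *regular* if $\dim T=km$. We call it *rigid* if it is regular and

$$\dim\big\{\xi\in\mathbb R^m:\ d^2H^1(x^1)[\xi,\eta]\in T\ \text{ for all }\eta\big\}\le1. \tag{4}$$

In the open orthant these properties do not depend on the charts. Indeed, a change of coordinates alters the second derivative only by an invertible change of its arguments and a term in $T$. For a parameter, homogeneity gives $d^2Q(w)[w,\cdot]=0$. Thus (4) says that the space consists of the multiples of $w^1$.

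Both properties are lower bounds on ranks of analytic matrices. For (4), the matrix is that of the linear system $d^2H^1[\xi,e_s]=Jt_s$, $s=1,\dots,m$, in the unknowns $\xi,t_1,\dots,t_m$. They therefore pass from a boundary configuration to nearby interior ones. Consequently, *if one configuration is regular, or rigid, then so is a generic parameter.* Both properties also survive the deletion of components other than the first.

The next lemma is a real-analytic form of the Hessian criterion for tensor decompositions (Chiantini & Ciliberto, 2002; Chiantini et al., 2014).

**Lemma 4.** *Let $m\ge2$, and let $Q:\mathbb R_{>0}^m\to\mathbb R^N$ be any injective analytic map that is homogeneous of degree one. If a generic $\theta\in\Theta_k$ is rigid, then a generic $\theta\in\Theta_k$ is identifiable.*

**Proof:** Let $G$ be the set of parameters all of whose reorderings are rigid. It is open and dense.

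Suppose that the non-identifiable parameters do not form a null set. The pairs $(\theta,\tilde\theta)$ that have the same image and are not reorderings of each other form a countable union of submanifolds. By Sard's theorem, the projection to $\theta$ is a submersion at some point of one of them. Hence there are an open set $U\ne\emptyset$ and a smooth map $\psi$ on $U$ such that $M\circ\psi=M$ and $\psi(\theta)$ is never a reordering of $\theta$.

Shrink $U$ so that $U\subset G$. The chain rule shows that $d\psi$ is invertible and that $T(\psi(\theta))=T(\theta)$. Since $\psi$ is an open map, we may also assume $\psi(U)\subset G$. Write $\psi(\theta)=(\tilde w^1,\dots,\tilde w^k)$.

Fix $r$ and replace $w^r$ by $cw^r$, for $c$ near one. By homogeneity $T$ does not change. Thus $dQ(\tilde w^s)\eta$ stays in the fixed space $T$ for all $s$ and $\eta$. Differentiating in $c$ and using rigidity, we find that $\partial_c\tilde w^s$ is a multiple of $\tilde w^s$. Differentiating $M\circ\psi=M$ in $c$ now expresses $Q(w^r)$ as a linear combination of the $Q(\tilde w^s)$.

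Both families are linearly independent, by regularity and $Q(w)=dQ(w)w$. They therefore have the same $k$-dimensional span $V$, and throughout $U$

$$Q(\tilde w^s)=\sum_r\beta_{sr}(\theta)\,Q(w^r)$$

for a smooth invertible matrix $\beta$.

Differentiate this identity with respect to $w^r$. If $\beta_{sr}\ne0$, we obtain

$$\operatorname{im}dQ(w^r)\subset\operatorname{im}dQ(\tilde w^s)+V.$$

The right side has dimension at most $m+k-1$. If the inclusion held for two values of $r$, regularity would make its dimension at least $2m+k-2$, which is larger. So each row of $\beta$ has exactly one nonzero entry. Since $\beta$ is invertible and $\sum_sQ(\tilde w^s)=\sum_rQ(w^r)$, it is a permutation matrix. Injectivity of $Q$ makes $\psi(\theta)$ a reordering of $\theta$, a contradiction. □

## 5. The Identifiability Threshold

### 5.1. The Dimension of the Mixture Model

We first show that each component contributes $m$ new dimensions until the whole space is filled.

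**Theorem 1.** *For $1\le\ell\le m-1$ and generic $\theta\in\Theta_k$, the rank of $dM(\theta)$ is $\min\{km,N\}$.*

**Proof:** It suffices to find a regular configuration with $K$ components, since components can then be deleted or added. We use induction on $\ell$. For $\ell=1$ we have $K=1$ and $Q(w)=w$.

Let $\ell\ge2$. For each $i<m$, take a *group* of $K'$ points $(v^{i,r},0)$ in the chart $F_i$, with generic $v^{i,1},\dots,v^{i,K'}$. There are $(m-1)K'=K$ points in total.

By (3) and the induction hypothesis, the $v$-derivatives of group $i$ span $B_i$. Thus $T\supset B_1\oplus\dots\oplus B_{m-1}$. Modulo this space, the $\varepsilon$-derivatives of group $i$ are the vectors $g_i(v^{i,r})$. By (S) and Lemma 3, they form a basis of $B_{m,i}$. Hence $T=\mathbb R^N$, which has dimension $Km$. □

After normalization, the mixture model has dimension $\min\{km,N\}-1$. If $k>K$, a generic parameter lies on a manifold of dimension $km-N>0$ on which $M$ is constant. In that case almost no parameter is identifiable.

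### 5.2. Identifiability Below the Threshold

The remaining inductions start at $\ell=2$, where

$$K=m-1,\qquad Q(w)(i,j)=\frac{w_iw_j}{Z(w)-w_i}.$$

We reduce this case to three items. Let $q$ denote the map $Q$ on the items $1,2,3$. Up to an invertible linear map, $q(a)$ is $(a,f(a))$, where

$$f(a)=\Big(\frac{a_1a_2}{a_2+a_3},\ \frac{a_2a_3}{a_3+a_1},\ \frac{a_3a_1}{a_1+a_2}\Big). \tag{5}$$

Write $\mathbb R^N=C\oplus\bigoplus_{j\ge4}D_j\oplus B$. Here $C$ consists of the six lists within $\{1,2,3\}$, the space $D_j\cong\mathbb R^3$ consists of the lists $(i,j)$ with $i\le3$, and $B=\bigoplus_{j\ge4}B_j$. We use two kinds of points.

- A *core point* is $w=(a,0,\dots,0)$ with $a\in\mathbb R^3_{>0}$, in the chart $Q$. Its image is $q(a)\in C$, and its $a$-derivatives lie in $C$. For $j\ge4$, its $w_j$-derivative modulo $C\oplus B$ is the vector $u(a)\in D_j$, where $u(a)_i=a_i/(Z(a)-a_i)$.
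- Given $y\in\mathbb R^3_{>0}$, the *auxiliary point* for $j\ge4$ is $(v,0)$ in the chart $F_j$, where $v=(y,1,\dots,1)$. Its $v$-derivatives span $B_j$. Its $\varepsilon$-derivative modulo $B$ is $y\in D_j$.

**Theorem 2.** *Let $2\le\ell\le m-1$ and $k<K$. Then a generic $\theta\in\Theta_k$ is identifiable.*

**Proof:** By Section 4, it suffices to find a rigid configuration with $K-1$ components.

*Lists of length two.* Take the core point with $a=(1,1,1)$ as the first component. Add the $m-3$ auxiliary points, with $y$ not proportional to $u(a)=(\frac12,\frac12,\frac12)$. The configuration is regular, since $dq(a)$ is injective and $u(a),y$ are independent in each $D_j$. For the same reason, $T\cap C=\operatorname{im}dq(a)$.

Let $\xi=(\dot a,\dot w_4,\dots,\dot w_m)$ belong to the space in (4), and let $\eta$ range over directions in $a$. The $D_j$-part of the condition is

$$\dot w_j\,du(a)\eta\in\operatorname{span}\{u(a),y\}.$$

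If $\eta_1+\eta_2+\eta_3=0$, then $du(a)\eta=\frac34\eta$. These vectors and $u(a)$ span $\mathbb R^3$, so $\dot w_j=0$.

The condition now reads $d^2q(a)[\dot a,\eta]\in\operatorname{im}dq(a)$. By (5), this means $d^2f(a)[\dot a,\eta]=0$. Taking $\eta=e_1$ in the first coordinate shows that $a_2/(a_2+a_3)$ has derivative zero along $\dot a$. Thus $\dot a_2=\dot a_3$. By cyclic symmetry $\dot a$ is a multiple of $a$, which proves (4).

*Induction step.* Let $\ell\ge3$, so that $K'\ge2$. Take the configuration from Theorem 1 and delete the last point of group 1. The result is regular. Its first component is $(v,0)$ with $v=v^{1,1}$. By induction, the generic parameter $(v^{1,1},\dots,v^{1,K'-1})$ is rigid for $Q'$. Let $T'$ be the column space of its Jacobian.

Let $\xi=(\dot v,\dot\varepsilon)$ belong to the space in (4). By (3), every direction $\eta$ in $v$ satisfies

$$I_1^1\,d^2Q'(v)[\dot v,\eta]+\dot\varepsilon\,d\nu_1(v)\eta\in T. \tag{6}$$

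Project onto $B_{m,1}$. By (S), this gives

$$\dot\varepsilon\,dg_1(v)\eta\in\operatorname{span}\{g_1(v^{1,r}):r<K'\}$$

for all $\eta$. Lemma 3 forces $\dot\varepsilon=0$.

The vector in (6) now lies in $T\cap B_1$. The $B_m$-parts of the $\varepsilon$-derivatives are linearly independent, and the $v$-derivatives have no $B_m$-part. An element of $T\cap B_1$ therefore involves no $\varepsilon$-derivative, and so $T\cap B_1=I_1^1T'$. It follows that $d^2Q'(v)[\dot v,\eta]\in T'$ for all $\eta$. Rigidity of the smaller parameter makes $\dot v$ a multiple of $v$. □

Uniqueness in this range also gives estimation at the parametric rate. Let $\operatorname{dist}(\theta,\tilde\theta)$ be the $\ell_1$ distance, minimized over reorderings.

**Corollary 1.** *Under the assumptions of Theorem 2, almost every $\theta$ of total mass one has a constant $c_\theta>0$ such that*

$$\|M(\tilde\theta)-M(\theta)\|_1\ge c_\theta\operatorname{dist}(\tilde\theta,\theta)$$

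*for all $\tilde\theta\in\Theta_k$ of total mass one. Given $n$ independent lists, let $\hat\theta$ minimize, to within $1/n$, the $\ell_1$ distance from the mixture to the empirical distribution. Then*

$$\mathbb E\operatorname{dist}(\hat\theta,\theta)\le\big(2\sqrt{N/n}+1/n\big)/c_\theta.$$

**Proof:** The set $Y=Q(\mathbb R^m_{>0})$ is semialgebraic of dimension $m$, so $\overline Y\setminus Y$ has dimension less than $m$ (Bochnak et al., 1998, Section 2.8). The sums of $k$ elements of $\overline Y$ with at least one summand outside $Y$ thus form a cone of dimension less than $km$. By Theorems 1 and 2, a generic $\theta$ is regular and identifiable, and $M(\theta)$ lies outside this cone.

Suppose that the ratio $\|M(\theta_j)-M(\theta)\|_1/\operatorname{dist}(\theta_j,\theta)$ tends to zero along a sequence. The denominator is bounded, so $M(\theta_j)\to M(\theta)$. Along a subsequence the $k$ summands converge in $\overline Y$, and their limits must lie in $Y$. Since $w$ is a linear function of $Q(w)$, the parameters converge as well, necessarily to a reordering of $\theta$. This contradicts the injectivity of $dM(\theta)$.

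The last claim follows from the triangle inequality, since the empirical distribution has expected $\ell_1$ error at most $\sqrt{N/n}$. □

### 5.3. Failure at the Threshold

At $k=K$ there are as many parameters as equations. By Theorem 1, a generic parameter is an isolated solution. We show that it need not be the only one.

Call two regular parameters in $\Theta_K$ *twins* if they have the same image and are not reorderings of each other. Since $M$ is a local diffeomorphism at both, every parameter near one has a twin near the other. In particular, twins can be moved so that both avoid any given null set.

For a regular configuration $x$ with $K$ components, the matrix $J$ is invertible. Call $h\in\mathbb R^N$ *inward* for $x$ if $J^{-1}h$ is positive in every coordinate where $x$ is zero.

**Lemma 5.** *Let $x,\tilde x$ be regular configurations with $K$ components. Suppose that they have the same image, different multisets of summands, and a common inward vector $h$. Then twins exist.*

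**Proof:** Add $th$ to the common image. By the inverse function theorem, the result has a preimage $x+tJ^{-1}h+O(t^2)$, and likewise one near $\tilde x$. For small $t>0$ both are regular and lie in the open orthant. Their multisets of summands remain different by continuity. □

**Theorem 3.** *Let $2\le\ell\le m-1$ and $k=K$. Then the non-identifiable parameters contain a nonempty open set.*

**Proof:** It suffices to construct twins.

*Three items.* Let $a=(1,2,1)$, $b=(30,18,6)$ and $\tilde a=(28,20,7)$. Their images are

| | $(1,2)$ | $(1,3)$ | $(2,1)$ | $(2,3)$ | $(3,1)$ | $(3,2)$ |
|---|---|---|---|---|---|---|
| $q(a)$ | $2/3$ | $1/3$ | $1$ | $1$ | $1/3$ | $2/3$ |
| $q(b)$ | $45/2$ | $15/2$ | $15$ | $3$ | $15/4$ | $9/4$ |
| $q(\tilde a)$ | $560/27$ | $196/27$ | $16$ | $4$ | $49/12$ | $35/12$ |

Hence

$$q(a)+q(b)=q(\tilde a)+F_1(v,0),\qquad v=(131/54,\ 31/54).$$

By (5), the parameter $(a,b)$ is regular exactly when $df(a)-df(b)$ is invertible. Multiplying the rows of this matrix by $144$, $12$ and $576$ gives

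$$\begin{pmatrix}-12&-29&103\\-5&4&1\\101&-19&-168\end{pmatrix},$$

which has determinant $-2560$. So every vector near $q(a)+q(b)$ is the image of a regular parameter near $(a,b)$.

Put $\tilde b=(Z(v),\varepsilon v)$ for a small $\varepsilon>0$. By Theorem 1, an arbitrarily small perturbation makes $(\tilde a,\tilde b)$ regular. It then has a twin near $(a,b)$, which we again denote by $(a,b)$.

We record one more property of these twins. As $\varepsilon$ and the perturbation tend to zero, the directions of $u(a)$, $u(b)$ and $u(\tilde b)$ tend to those of $(1,3,1)$, $(10,4,1)$ and $(1,0,0)$. These three vectors are independent, and $u(\tilde a)$ tends to a positive vector. We may therefore assume that

$$\Pi=\operatorname{span}\{u(a),u(b)\}\quad\text{and}\quad\tilde\Pi=\operatorname{span}\{u(\tilde a),u(\tilde b)\}$$

are distinct planes.

*Lists of length two.* Choose a strictly positive combination $p$ of $u(a),u(b)$ outside $\tilde\Pi$. Choose a strictly positive combination $\tilde p$ of $u(\tilde a),u(\tilde b)$ outside $\Pi$, small enough that $y=p-\tilde p$ is a positive vector. Then $y$ lies in neither plane.

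Form one configuration from the core points $a,b$, and another from $\tilde a,\tilde b$. Add to each the same $m-3$ auxiliary points, with this $y$. The images agree and the summands differ. In both configurations the $v$-derivatives span $B$, the derivatives in the first three coordinates of the core points span $C$, and the remaining derivatives give a basis of each $D_j$ modulo $C\oplus B$. Thus both are regular.

The vector $p+y=\tilde p+2y$ has positive coefficients in the basis $u(a),u(b),y$ and in the basis $u(\tilde a),u(\tilde b),y$. Placing it in every $D_j$ gives a common inward vector, and Lemma 5 applies.

*Induction step.* Let $\ell\ge3$, and let $(v^r)_{r\le K'}$ and $(\tilde v^r)_{r\le K'}$ be twins for $Q'$ on the items $2,\dots,m$. Move them so that both $(g_1(v^r))_r$ and $(g_1(\tilde v^r))_r$ are bases. Use them in turn as group 1 in the proof of Theorem 1, keeping the other groups fixed. This gives two regular configurations with the same image and different summands. By (3),

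$$\sum_r\nu_1(v^r)=I_1^2\sum_rQ'(v^r)=I_1^2\sum_rQ'(\tilde v^r)=\sum_r\nu_1(\tilde v^r).$$

The sum of all $\varepsilon$-derivatives is therefore the same vector in both configurations. It is inward for both, and Lemma 5 completes the induction. □

Theorems 1–3 together prove (1).

## 6. Gaussian Perturbations

Replacing the Gumbel variables by standard normal ones gives the Thurstone model. Formula (2) is lost, but property (S) survives in the limit.

**Theorem 4.** *For complete rankings of $m\ge3$ items, mixtures of $k$ Thurstone models with unit variances are generically identifiable if $k<(m-1)!$, and are not if $k>(m-1)!$.*

**Proof:** Let $p(\phi)$ be the law of the ranking with mean scores $\phi$, and set $Q(w)=Z(w)p(\log w)$. This map is analytic and homogeneous of degree one. It is an injective immersion, because the total mass gives $Z(w)$ and the pairwise probabilities give the ratios of the $w_j$. Its values span $\mathbb R^{m!}$ by the limit used in Lemma 1. We show by induction on $m$ that generic parameters are regular with $K=(m-1)!$ components and rigid with $K-1$ components. The theorem then follows as before.

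*Base cases.* Regularity for $m=2$ holds because $Q$ is an immersion. For rigidity with $m=3$ and one component, use the coordinates $Z$, $s=(\phi_1-\phi_2)/\sqrt2$ and $t=(\phi_2-\phi_3)/\sqrt2$. With $\Phi$ the normal distribution function,

$$Z\cdot\big(\Phi(s+t)-c_1\Phi(s)-c_2\Phi(t)-c_0\big)$$

is a linear functional of $Q$. Choose the constants so that it vanishes to first order at $(Z,s,t)=(1,1,0)$. The functional then annihilates $T$. Its Hessian in $(s,t)$ is $-\Phi'(1)\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, which has rank two. This proves (4).

*A substitute for Lemma 2.* For $i<m$, parametrize the component by $G_i(v,R)=Z(v)p(\phi)$, where $\phi_i=R$ and $\phi_{-i}=\log v$. This differs from $Q$ by a diffeomorphism. Let $\kappa$ be the $N(0,2)$ density. Raising $\phi_i$ changes the ranking when $i$ ties with another item, so

$$\partial_{\phi_i}p=\sum_{j\ne i}\kappa(\phi_i-\phi_j)\,(p^{ij}-p^{ji}).$$

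Here $p^{ij}$ is the law of the ranking in which $i$ directly precedes $j$ and the two share a score distributed as $N((\phi_i+\phi_j)/2,\,1/2)$.

Restrict $v$ to the open set where $v_m$ is its strictly largest entry, and put $\rho=Z(v)\kappa(R-\log v_m)$. As $R\to\infty$,

$$G_i\to I_i^1Q'(v),\qquad -\frac{\partial_RG_i}{\rho}\to\nu_i(v):=\sum_\tau p(\log v_{-m})(\tau)\,\big(e_{(m,i,\tau)}-e_{(i,m,\tau)}\big), \tag{7}$$

together with all derivatives in $v$. To see this, note that for $j\ne m$ the ratio $\kappa(R-\log v_j)/\kappa(R-\log v_m)$ and its $v$-derivatives decay exponentially in $R$. Moreover, the probability that $i$, or the tied pair, is not first tends to zero. Any derivative, with respect to a Gaussian mean, of the probability of an event $E$ is $O(\sqrt{\Pr[E]})$ by Cauchy–Schwarz. This controls the derivatives of the error terms.

*Induction step.* The new maps $\nu_i$ satisfy (S). Choose the groups as in Section 5, generically within the open sets above, with a common value of $R$. After dividing the $R$-derivatives by $-\rho$, the Jacobian converges by (7) to a matrix of the form studied in Theorem 1.

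For rigidity, substitute $\dot\varepsilon=-\rho\dot R$ and test (4) only against directions $\eta$ in $v$. The term obtained by differentiating $\rho$ is a multiple of $\partial_RG_1$, so it lies in $T$ and can be dropped. The resulting linear system converges to (6).

The induction steps of Theorems 1 and 2 used no property of $\nu_i$ other than (S). They therefore give the required ranks in the limit, and these lower bounds on rank persist for large finite $R$. □

## 7. Related Work

The model is due to Luce (1959) and Plackett (1975), and its description through Gumbel noise is classical (McFadden, 1974; Yellott, 1977). Hazan & Jaakkola (2012) applied max-stability variable by variable to bound and approximate partition functions. They did not consider mixtures or identifiability. Sturmfels & Welker (2012) described the algebraic geometry of a single Plackett–Luce model.

The closest work is that of Zhao et al. (2016). Following Allman et al. (2009), they split the items into three groups and apply Kruskal's uniqueness theorem. This discards the comparisons between groups, which our argument keeps. Zhao & Xia (2019) transferred the result to partial orders. Their reduction covers a number of components that depends on the lengths of the lists, whereas the threshold in (1) grows like $m^{\ell-1}$ for fixed $\ell$. Zhang et al. (2022) treated two components on at least four items with Gröbner bases, and Theorem 3 shows that four items are necessary. For general random utility models, Zhao et al. (2018) proved generic identifiability when $m\ge\max\{4k-2,6\}$. For the unit-variance Gaussian family, Theorem 4 raises the number of components from linear to factorial in $m$. Identifiability of *every* parameter is a separate question, which we do not address.

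In geometric terms, Theorem 1 says that no secant variety of the Plackett–Luce variety is defective. Specializing points to obtain an induction is a familiar method for such statements (Alexander & Hirschowitz, 1995; Abo et al., 2009). Tropical arguments (Draisma, 2008) degenerate all coordinates together and lead to a packing problem. The ingredient specific to our setting is the degeneration (3) and the exact count it produces. Massarenti & Mella (2024) give a general route from non-defectivity to identifiability for algebraic varieties. We verify the Hessian criterion directly, which also covers the Gaussian model.

## 8. Discussion

Mixtures of Plackett–Luce models are generically identifiable exactly when they have fewer free parameters than the observed distribution. Short lists already carry much information. Top-two lists identify up to $m-2$ generic components, and top-three lists identify up to $(m-1)(m-2)-1$. In particular, four generic voting blocs on five candidates are determined by the first three preferences on a ballot.

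These results concern almost every parameter and do not certify a particular fitted one. The constant in Corollary 1 is not uniform, and we give no efficient algorithm for recovering the components. For Gaussian perturbations, the single value $k=(m-1)!$ remains undecided. The proof of Theorem 3 uses the fact that $\nu_i(v)$ is a linear function of $Q'(v)$, which we derived from the max-stability of the Gumbel law.
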